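# Depth Thresholds for Attention Kernels on Light- and Heavy-Tailed Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer is defined on a probability measure only if the tail of the measure is light enough for the kernel. The layer also changes that tail. We determine how many layers can be composed, without layer normalization, before an attention integral diverges.

For $1<p<2$, every full-rank softmax layer turns a tail $e^{-|x|^p}$ into one with exponent $p(p-1)$. Two layers therefore require $p$ to exceed the golden ratio, and deeper thresholds increase to $2$. For kernels of polynomial growth we find the critical Pareto index at every depth. From the second layer on, it depends on how the kernel decays at *negative* scores. Log-ELU admits every depth under any moment of order greater than one. For linear-ELU and squared-ELU, no moment condition guarantees two layers, and the critical tails are given by fractional iterates of the logarithm. The same thresholds govern the convergence of finite ensembles. For softmax we also obtain the sampling rate at every admissible depth, which is slower than any power of the ensemble size.

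## 1 Introduction

A transformer that acts on an ensemble of samples is meant to approximate an operator on probability measures. Without such an operator, its predictions need not settle as the ensemble grows. When the input law has unbounded support, the existence of the operator is a question of integrability.

Hargenrader et al. (2026) point out that softmax attention is undefined on measures with polynomial tails. They propose three slower kernels and give tail conditions under which one attention layer is defined. They also remark that deeper layers see learned representations in place of the input law. Their models use layer normalization, which bounds those representations, and their post-norm models consequently have bounded outputs.

We ask what the attention operators do when the tails are allowed to pass through them. **Given a kernel and a measure, how many attention layers can be composed?** The answer is often a finite number greater than zero. A rare query can concentrate its weight on a much rarer and larger key, and then inherits the size of that key. The output has a heavier tail than the input, and the effect accumulates with depth.

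### 1.1 Related work

Three lines of work are relevant.

**Attention on measures.** The formulation goes back to Vuckovic et al. (2020) and Sander et al. (2022). Castin et al. (2025) study unnormalized deep dynamics for compactly supported and Gaussian laws. Baptista et al. (2026) prove ensemble consistency for pre-norm and post-norm stacks. The closest result is that of Cole et al. (2026): unnormalized softmax transformers preserve sub-Gaussianity, and so are defined on sub-Gaussian laws at every depth. As motivation, they mention that attention might turn a light-tailed law into a heavy-tailed one. We show that it does, and that their exponent $2$ cannot be lowered. We then find the threshold at each finite depth, for softmax and for slower kernels.

**Token sample complexity.** Bohbot et al. (2026) and Cole et al. (2026) obtain polynomial sampling rates for sub-Gaussian tokens. Our upper bound in Theorem 5 uses a truncation of the same kind as that of Cole et al. The matching lower bound shows that polynomial rates fail for every exponent in $(1,2)$.

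**Tails in deep networks.** Lipschitz flows cannot turn light tails into heavy ones (Jaini et al., 2020). Under random weights, the units of a feed-forward network become heavier-tailed with depth (Vladimirova et al., 2019). Our weights are fixed. For a single softmax layer we use the classical duality between tails and Laplace transforms, as in Kasahara (1978), and prove the form we need.

### 1.2 Contributions

The results fall into three groups.

- **Softmax thresholds.** We compute the tail exponent after each layer and the exact depth at which a stack becomes undefined. Both are the same for all full-rank weights.
- **Thresholds for slower kernels.** We give matching necessary and sufficient tail conditions at every depth, apart from boundary cases. They separate log-ELU from the other two kernels of Hargenrader et al.
- **Finite ensembles.** We prove convergence on one side of each threshold and escape to infinity on the other. For softmax we determine the order of the logarithm of the energy-distance error.

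## 2 Background: Attention stacks on measures

A *kernel* is a continuous nondecreasing function $g:\mathbb R\to(0,\infty)$. A *head* has a score matrix $A=K^\top Q/\sqrt{d_K}$ and a value matrix $V$. For a law $\nu$ and a query $x$, put

$$
\mathcal D(x;\nu)=\int g(Ax\cdot y)\,\nu(dy),\qquad
\nu_x(dy)=\frac{g(Ax\cdot y)\,\nu(dy)}{\mathcal D(x;\nu)},\qquad
\mathfrak A(x;\nu)=\int Vy\,\nu_x(dy).
$$

The head is defined at $x$ if both integrals converge absolutely. A *layer* is a map

$$
\Gamma(x;\nu)=F\bigl(x,\mathfrak A_1(x;\nu),\dots,\mathfrak A_H(x;\nu)\bigr),
$$

where $F$ is globally Lipschitz. This covers residual connections, multiple heads and the usual feed-forward networks. Biases are carried by a constant coordinate. The layer is *defined at $\nu$* if all its heads are defined at $\nu$-almost every query. Its output law is then $\Gamma(\cdot;\nu)_\sharp\nu$.

A *stack* is a Lipschitz embedding followed by finitely many layers of any finite widths. For an input law $\mu$, we write $\mu_0$ for the embedded law and $\mu_k$ for the law after $k$ layers. The stack is defined at $\mu$ if each layer is defined at its own input.

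**Definition 1.** The *admissible depth* $\operatorname{depth}_g(\mu)\in\{0,1,\dots,\infty\}$ is the supremum of those $L$ for which every $L$-layer stack with kernel $g$ is defined at $\mu$.

Two special architectures appear in the lower bounds. A layer is *attention-only* if $\Gamma=x+\mathfrak A(x;\nu)$. A stack on $\mathbb R^d$ is *full-rank* if its embedding is the identity and each layer has the form $G(x+\mathfrak A(x;\nu))$, with $A,V$ invertible and $G$ a bi-Lipschitz bijection. The parameters may differ between layers.

We write $\langle x\rangle=1+|x|$ and $S_\mu(R)=\mu(|x|>R)$. Positive constants $c,C$ may change from line to line.

## 3 Setting

We classify kernels by their two branches and measures by three scales of tail decay.

### 3.1 Attention kernel suite

A kernel has *growth order* $q$ and *decay order* $r$ if the limits

$$
q=\lim_{t\to\infty}\frac{\log g(t)}{\log t},\qquad r=-\lim_{t\to\infty}\frac{\log g(-t)}{\log t}
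$$

exist in $[0,\infty]$. Table 1 lists the suite of Hargenrader et al. Its linear-ELU map is due to Katharopoulos et al. (2020).

**Table 1.** The kernel suite and its orders.

| kernel | $g(t)$, $t>0$ | $g(t)$, $t\le0$ | $q$ | $r$ |
|---|---|---|---|---|
| softmax | $e^t$ | $e^t$ | $\infty$ | $\infty$ |
| squared-ELU | $(1+t)^2$ | $e^{2t}$ | $2$ | $\infty$ |
| linear-ELU | $1+t$ | $e^t$ | $1$ | $\infty$ |
| log-ELU | $1+\log(1+t)$ | $(1-t)^{-1}$ | $0$ | $1$ |

### 3.2 Tail families

**Weibull tails.** For $p,B>0$, let $\mathcal S_p(B)$ consist of the laws with $\int e^{(|y|/B)^p}d\nu\le2$, and let $\mathcal S_p=\bigcup_B\mathcal S_p(B)$. Let $\mathcal W_p$ consist of those $\nu\in\mathcal S_p$ for which

$$
\nu(dy)\ge e^{-C\langle y\rangle^p}dy
$$

for some $C$. It contains the density proportional to $e^{-|y|^p}$ in every dimension.

**Polynomial tails.** A law has *tail index* $a\in(0,\infty)$ if $S_\mu(R)=R^{-a+o(1)}$. The mirrored Pareto benchmarks of Hargenrader et al. have index in $(1,2]$.

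**Intermediate tails.** Define the increasing bijection $\alpha:[1,\infty)\to[0,\infty)$ by $\alpha=\log$ on $[1,e]$ and $\alpha(e^R)=\alpha(R)+1$. Up to a shift, this is the generalized logarithm of Clenshaw and Olver (1984). For $\tau\in\mathbb R$, put

$$
\ell_\tau(R)=\alpha^{-1}\bigl((\alpha(R)-\tau)_+\bigr),
$$

and extend $\ell_\tau$ by the constant $\ell_\tau(1)$ to $R<1$. For large arguments, $\ell_\tau\circ\ell_{\tau'}=\ell_{\tau+\tau'}$ and $\ell_1=\log$. The tails $e^{-\ell_\tau(R)}$ thus pass from exponential at $\tau=0$ to polynomial at $\tau=1$.

## 4 Results

Sections 4.1–4.3 compute admissible depths, and Section 4.4 treats finite ensembles. Appendices A–D contain the corresponding proofs.

### 4.1 Softmax

Let $f(p)=p(p-1)$, with iterates $f^L$, and define

$$
p_1=1,\qquad p_{L+1}=\tfrac12\bigl(1+\sqrt{1+4p_L}\bigr).
$$

The sequence begins $1,\ 1.618,\ 1.867,\ 1.955,\ 1.985$, and $2-p_L\asymp3^{-L}$.

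**Theorem 1.** *Let $g=\exp$ and $L\ge1$.*

1. *If $\mu\in\mathcal S_p$ with $p>p_L$, then $\operatorname{depth}_g(\mu)\ge L$.*
2. *Let $\mu\in\mathcal W_p$ with $0<p<2$. A full-rank stack with $L$ layers is defined at $\mu$ if and only if $p>p_L$. In that case $\mu_L\in\mathcal W_{f^L(p)}$.*

Part 2 holds for every choice of invertible weights, however small. On $\mathcal W_p$, the admissible depth is $\log_3\frac1{2-p}+O(1)$ as $p\uparrow2$.

For example, the density proportional to $e^{-|x|^{3/2}}$ satisfies the one-layer condition of Hargenrader et al. One full-rank layer maps it to a heavy-tailed law with exponent $3/4$, on which a second full-rank layer is undefined.

### 4.2 Kernels of polynomial growth

For a kernel with orders $q<\infty$ and $r\in[0,\infty]$, define

$$
a_1=q+1,\qquad a_{L+1}=\max\Bigl\{a_L,\ \tfrac12\Bigl(q+\sqrt{q^2+4(q+r)a_L}\Bigr)\Bigr\}.
$$

**Theorem 2.** *Let $g$ have orders $q<\infty$ and $r\in[0,\infty]$, and let $L\ge1$.*

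1. *If $\mu$ has a finite moment of some order greater than $a_L$, then $\operatorname{depth}_g(\mu)\ge L$.*
2. *If $\mu$ has tail index $a<a_L$, then some stack of $L$ attention-only layers is undefined at $\mu$.*

The recursion has three regimes.

- If $q+r\le1$, then $a_L=q+1$ for all $L$, so additional layers require no additional moments. Log-ELU lies on the boundary $q+r=1$.
- If $1<q+r<\infty$, then $a_L$ increases strictly to $2q+r$. StableMax (Prieto et al., 2025) has $q=r=1$ and thresholds $2,\ 2.56,\ 2.82,\dots\to3$.
- If $r=\infty$, then $a_2=\infty$. No tail index guarantees two layers.

The growth order alone thus determines the threshold only for the first layer. Later thresholds also depend on how strongly a query can suppress the bulk of the keys. Adding a positive constant to a kernel sets $r=0$. For linear-ELU, this changes the thresholds from $2,\infty,\infty,\dots$ to $2$ at every depth.

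### 4.3 Kernels with an exponential negative branch

Linear-ELU and squared-ELU satisfy

$$
g(t)\le Ct^q,\qquad e^{-Ct}\le g(-t)\le e^{-ct}\qquad\text{for large }t, \tag{1}
$$

with $0\le q<\infty$. Their thresholds lie on the intermediate scale.

**Theorem 3.** *Let $g$ satisfy (1), let $L\ge1$, and let $\tau>0$.*

1. *If $\tau<2^{1-L}$ and $S_\mu(R)\le e^{-\ell_\tau(R)}$ for large $R$, then $\operatorname{depth}_g(\mu)\ge L$.*
2. *If $\tau>2^{1-L}$ and $S_\mu(R)\ge e^{-\ell_\tau(R)}$ for large $R$, then $\operatorname{depth}_g(\mu)<L$.*

The critical tail for two layers is $e^{-h(R)}$, where $h=\ell_{1/2}$ satisfies $h\circ h=\log$. A lognormal law has all moments, yet it satisfies the hypothesis of part 2 with $L=2$ and $\tau=3/4$. Every stretched-exponential law admits all depths.

The failure on Pareto inputs also occurs with standard components. Appendix C.4 produces it with an affine embedding and five single-head GELU blocks. Table 2 collects the conclusions for the suite.

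**Table 2.** Admissible depths. The zero entries follow directly from the divergence of an exponential moment or of the $(q+1)$st moment. The symlog map $\operatorname{sign}(x)\log(1+|x|)$ gives a Pareto law an exponential tail.

| kernel | Pareto, $a>1$ | lognormal | symlog of Pareto | $\mathcal W_p$, $1<p<2$ | Gaussian |
|---|---|---|---|---|---|
| softmax | $0$ | $0$ | $0$ | $\max\{L:p_L<p\}$ | $\infty$ |
| squared-ELU | $1$ if $a>3$, else $0$ | $1$ | $\infty$ | $\infty$ | $\infty$ |
| linear-ELU | $1$ if $a>2$, else $0$ | $1$ | $\infty$ | $\infty$ | $\infty$ |
| log-ELU | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

### 4.4 Finite ensembles

Apply a fixed stack to the first $N$ terms of an i.i.d. sequence with law $\mu$. Let $\mu_k^N$ be the empirical measure after $k$ layers. These measures always exist, and the thresholds appear as $N\to\infty$.

**Theorem 4.** *Assume the hypotheses of part 1 of Theorem 1, 2 or 3, and fix an $L$-layer stack.*

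1. *Almost surely, $\mu_L^N\to\mu_L$ weakly.*
2. *Suppose that $\sup_{t\ge0}tg(-t)<\infty$, as holds for all kernels in Table 1. Append an attention-only layer with invertible $V$, and let*
$$
E=\Bigl\{x:\int(Ax\cdot y)_+\,g(Ax\cdot y)\,\mu_L(dy)=\infty\Bigr\}.
$$
*Then almost surely $\liminf_N\mu_{L+1}^N(|z|>M)\ge\mu_L(E)$ for every $M$.*

For a full-rank softmax stack on $\mathcal W_p$ with $p_L<p<p_{L+1}$, the set $E$ contains every nonzero query. The counterexamples for Theorems 2 and 3 end in a layer for which $E$ has full measure. There, all but a vanishing fraction of the ensemble leaves every ball.

Even when the limit exists, it can be approached very slowly. Let $W_1$ be the Wasserstein distance, and let

$$
\mathcal E^2(\nu,\nu')=2\,\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|
$$

be the energy distance, where $X,X'\sim\nu$ and $Y,Y'\sim\nu'$ are independent.

**Theorem 5.** *Fix a full-rank softmax stack with $L$ layers. Let $\mu\in\mathcal W_p$ with $p_L<p<2$, and put $\beta=f^L(p)/p\in(0,1)$. There are $c,C>0$ such that, with probability tending to one,*

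$$
e^{-C(\log N)^\beta}\le\mathcal E^2(\mu_L^N,\mu_L)\le2W_1(\mu_L^N,\mu_L)\le e^{-c(\log N)^\beta}.
$$

An i.i.d. sample from $\mu_L$ has expected energy distance of order $1/N$, so the stack is worse by a factor $N^{1-o(1)}$. At $p=1.9$, the exponents for one, two and three layers are $\beta=0.9,\ 0.64,\ 0.14$. A fourth full-rank layer is undefined.

## 5 Conclusion

The admissible depth of a measure is governed by a scalar recursion for its tail. The recursion is $p\mapsto p(p-1)$ for softmax, $a\mapsto\min\{a,\,a(a-q)/(q+r)\}$ for kernels with two polynomial branches, and $\tau\mapsto2\tau$ under (1). Among the four kernels of Hargenrader et al., only log-ELU can be composed with arbitrary weights at every depth on Pareto laws with a finite mean.

**Limitations.** Layer normalization removes the accumulation studied here. Our results concern fixed weights and do not explain the collapse that Hargenrader et al. observe during training. The lower bounds in Theorems 2 and 3 use constructed embeddings and weights, unlike that of Theorem 1. We do not decide the boundary cases $a=a_L$ and $\tau=2^{1-L}$.

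**Future work.** It would be useful to know whether training drives an unnormalized ELU network toward weights that make tails heavier. Sharp sampling rates between the thresholds of Theorem 2 would complete the comparison with softmax.

## Appendix A. Softmax and Weibull tails

All three upper bounds use the same estimate on the denominator. If $\nu(|y|\le m)\ge1/2$, monotonicity of $g$ gives

$$
\mathcal D(x;\nu)\ge\tfrac12\,g(-m\|A\|\,|x|). \tag{2}
$$

Under each moment bound used below, Markov's inequality supplies an $m$ that depends only on that bound. For $p>1$ we write $p'=p/(p-1)$.

### A.1 The upper bound for one layer

**Proposition 1.** *Let $1<p\le2$ and $\nu\in\mathcal S_p(B)$. Every softmax head is defined at every query, and*

$$
\int|y|^2\,\nu_x(dy)\le C\langle x\rangle^{2/(p-1)}. \tag{3}
$$

*The output of a layer belongs to $\mathcal S_{f(p)}(B')$. The constants $C,B'$ depend only on $p$, $B$ and the layer.*

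*Proof.* Young's inequality gives $Ax\cdot y\le\frac12(|y|/B)^p+C|x|^{p'}$, so both attention integrals converge. Combining it with (2),

$$
\nu_x(|y|>R)\le\exp\bigl(C\langle x\rangle^{p'}-\tfrac12(R/B)^p\bigr).
$$

Once $R$ exceeds a large multiple of $\langle x\rangle^{1/(p-1)}$, the right side is at most $e^{-(R/B)^p/4}$. Integration in $R$ gives (3).

Since $1/(p-1)\ge1$ and $F$ is Lipschitz, it follows that $|\Gamma(x;\nu)|^{f(p)}\le C\langle x\rangle^p$. Hence $\int\exp(c|\Gamma|^{f(p)})\,d\nu\le C$. By Jensen's inequality, decreasing $c$ makes this integral at most $2$. ∎

### A.2 Full-rank layers attain the bound

**Proposition 2.** *For $1<p<2$, every full-rank softmax layer maps $\mathcal W_p$ into $\mathcal W_{f(p)}$. For $0<p\le1$, every such layer is undefined at every law in $\mathcal W_p$.*

*Proof.* Let $\nu\in\mathcal W_p$ with $1<p<2$. Put $\Lambda(s)=\log\int e^{s\cdot y}d\nu$ and $T(x)=x+V\nabla\Lambda(Ax)$. Bi-Lipschitz bijections preserve each class $\mathcal W_p$. By Proposition 1, it therefore suffices to bound $T_\sharp\nu$ from below.

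Restrict the integral defining $\Lambda(s)$ to the unit ball about $\eta|s|^{p'-2}s$. The lower bound on $\nu$ gives

$$
\Lambda(s)\ge(\eta-C\eta^p)|s|^{p'}-|s|-C.
$$

Fix $\eta>0$ small. Since $\Lambda$ is convex and $\Lambda(0)=0$,

$$
s\cdot\nabla\Lambda(s)\ge\Lambda(s)\ge c|s|^{p'}-C.
$$

Let $R\ge1$ and $|z|\le R$. In the variable $s=Ax$, the equation $T(x)=z$ reads

$$
W(s):=\nabla\Lambda(s)+V^{-1}A^{-1}s-V^{-1}z=0.
$$

We have $s\cdot W(s)\ge c|s|^{p'}-C(1+|s|^2+R|s|)$. Because $p'>2$, this is positive on the sphere $|s|=C_0R^{p-1}$, for a large $C_0$ independent of $R$ and $z$. By Brouwer's fixed point theorem, a continuous vector field that points outward on a sphere vanishes inside it. Thus the image under $T$ of a centered ball $U_R$ of radius $CR^{p-1}$ contains $\{|z|\le R\}$.

The matrix $\nabla^2\Lambda(Ax)$ is the covariance of $\nu_x$. By (3), $T$ is $CR^2$-Lipschitz on $U_R$. Every Borel set $E\subset\{|z|\le R\}$ equals $T(U_R\cap T^{-1}E)$, so

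$$
\operatorname{Leb}(E)\le(CR^2)^d\operatorname{Leb}(U_R\cap T^{-1}E).
$$

On $U_R$ we have $\nu\ge e^{-CR^{f(p)}}\operatorname{Leb}$. Absorbing the polynomial factor into the exponential gives

$$
T_\sharp\nu(E)\ge e^{-CR^{f(p)}}\operatorname{Leb}(E).
$$

Applying this to subsets of the shells $R-1\le|z|<R$ proves the first assertion.

For the second, the lower bound on $\nu$ gives $\int e^{s\cdot y}d\nu=\infty$ for all $s\ne0$ when $p<1$, and for all sufficiently large $|s|$ when $p=1$. Since $A$ is invertible, the corresponding queries have positive mass. ∎

### A.3 Proof of Theorem 1

The map $f$ is strictly increasing on $[1,2]$, fixes $2$, and satisfies $f(p_{k+1})=p_k$. Hence $p_L<p\le2$ implies $1<f^j(p)\le2$ for $0\le j<L$, with strict upper inequalities when $p<2$.

For part 1 we may assume $p\le2$, since the classes $\mathcal S_p$ decrease with $p$. A Lipschitz embedding preserves $\mathcal S_p$, and Proposition 1 then applies $L$ times.

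For part 2 with $p>p_L$, apply Proposition 2 $L$ times. If $p\le p_L$, let $k\le L$ be the least index with $p\le p_k$. The first $k-1$ layers produce a law in $\mathcal W_{f^{k-1}(p)}$, with exponent in $(0,1]$. Layer $k$ is then undefined. ∎

The rate stated in Section 4.1 follows by putting $e_L=2-p_L\in(0,1]$. Then $e_L=e_{L+1}(3-e_{L+1})$, so $e_{L+1}\le e_L/2$. Consequently $3^Le_L=3\prod_{k=2}^L(1-e_k/3)^{-1}$ has a finite positive limit.

## Appendix B. Polynomial tails

### B.1 The upper bound for one layer

**Proposition 3.** *Suppose $g(t)\le C\langle t\rangle^q$ and $g(-t)\ge c\langle t\rangle^{-r}$ for $t\ge0$, with $0<q,r<\infty$. Let $\int\langle y\rangle^b\,d\nu\le B$, where $b>q+1$. Every layer is defined at every query, and its output has a finite moment of order*

$$
\min\Bigl\{b,\ \frac{b(b-q)}{q+r}\Bigr\}. \tag{4}
$$

*That moment is bounded in terms of $g$, $b$, $B$ and the layer.*

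*Proof.* We have $g(Ax\cdot y)\le C\langle x\rangle^q\langle y\rangle^q$, so the integrals converge. Jensen's inequality and (2) give

$$
|\mathfrak A(x;\nu)|^{b-q}\le C\int|y|^{b-q}\,\nu_x(dy)\le CB\langle x\rangle^{q+r}.
$$

Therefore $|\Gamma(x;\nu)|\le C\langle x\rangle^{\max\{1,(q+r)/(b-q)\}}$, which proves the claim. ∎

### B.2 A head that attains the bound

The score below changes sign at keys of size about $x^\gamma$. The negative branch of $g$ suppresses the smaller keys, and the positive branch amplifies the larger ones.

**Proposition 4.** *Let $g$ have orders $q<\infty$ and $r\le\infty$, and let $Z\ge1$ have tail index $b>q+1$. Suppose that $\gamma>1$ and $0<\epsilon<1/\gamma$ satisfy*

$$
\gamma(b-q+q\epsilon)<q+r. \tag{5}
$$

*Let $\Theta\subset(0,1]$ be a finite set containing $1$, $1-\epsilon$ and $1-\gamma\epsilon$. For $\theta\in\Theta$, let $u_\theta:[1,\infty)\to[1,\infty)$ be continuous with $u_\theta(z)=z^{\theta+o(1)}$. Define*

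$$
\sigma(x,y)=u_{1-\gamma\epsilon}(x)u_1(y)-u_1(x)u_{1-\epsilon}(y),\qquad
\tilde u_\theta(x)=\frac{\mathbb E[g(\sigma(x,Z))u_\theta(Z)]}{\mathbb E[g(\sigma(x,Z))]}.
$$

*Then $\tilde u_\theta$ is a continuous map $[1,\infty)\to[1,\infty)$, and $\tilde u_\theta(x)=x^{\gamma\theta+o(1)}$.*

*Proof.* We have $\sigma(x,y)\le u_{1-\gamma\epsilon}(x)u_1(y)$. Both integrands are therefore bounded, locally uniformly in $x$, by $CZ^m$ for some $m<b$. This gives finiteness and continuity. Also $\tilde u_\theta\ge1$, since it is an average of $u_\theta$.

Write $\mathcal D(x)$ for the denominator, and factor the score as

$$
\sigma(x,y)=u_1(x)u_{1-\epsilon}(y)\Bigl(\frac{k(y)}{l(x)}-1\Bigr),\qquad
k=\frac{u_1}{u_{1-\epsilon}},\quad l=\frac{u_1}{u_{1-\gamma\epsilon}}.
$$

Here $k$ is locally bounded, $k(y)=y^{\epsilon+o(1)}$ and $l(x)=x^{\gamma\epsilon+o(1)}$. Fix $0<\delta<1$. For large $x$,

$$
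\sigma(x,y)\le-\tfrac12u_1(x)\quad\text{if }y\le x^{\gamma-\delta},\qquad
\sigma(x,y)\ge x^{1+\gamma(1-\epsilon)}\quad\text{if }y>x^{\gamma+\delta}. \tag{6}
$$

Put $\kappa=q+q\gamma(1-\epsilon)-b\gamma$. The second inequality in (6) gives $\mathcal D(x)\ge x^{\kappa-b\delta-o(1)}$. As $\delta$ is arbitrary, $\mathcal D(x)\ge x^{\kappa-o(1)}$.

Condition (5) says that $\kappa>-r$, so $g(-u_1(x)/2)/\mathcal D(x)\to0$. By the first inequality in (6), the keys $y\le x^{\gamma-\delta}$ receive a vanishing share of the weight. Hence $\tilde u_\theta(x)\ge x^{(\gamma-\delta)\theta-o(1)}$ for every $\delta$, which is the required lower bound.

For the upper bound, the keys $y\le x^\gamma$ contribute at most $x^{\gamma\theta+o(1)}$ to $\tilde u_\theta(x)$. For $0\le m<b$ we have $\mathbb E[Z^m;Z>R]\le R^{m-b+o(1)}$. Since $q+\theta<b$, the remaining keys contribute at most

$$
x^{q(1-\gamma\epsilon)+\gamma(q+\theta-b)+o(1)}=x^{\kappa+\gamma\theta+o(1)}
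$$

to the numerator. Dividing by $\mathcal D(x)$ completes the proof. ∎

### B.3 Proof of Theorem 2

*Part 1.* For $L=1$, the growth bound on $g$ suffices. For $L\ge2$, the hypothesis forces $r<\infty$. Increase $q$ and $r$ slightly, so that Proposition 3 applies. By continuity of $a_L$ in $(q,r)$, the given moment order still exceeds $a_L$. The embedding preserves this moment, and the map (4) sends $(a_{k+1},\infty)$ into $(a_k,\infty)$. Thus Proposition 3 applies at each of the $L$ layers.

*Part 2.* Identity layers can be inserted freely. We may therefore take $L=1$ if $a<q+1$, and otherwise take $L=2$ if $r=\infty$. After this reduction, $0=:a_0<a_1<\dots<a_L$.

Let $\phi(b)=b(b-q)/(q+r)$, with $\phi=0$ when $r=\infty$. Choose

$$
b_L\in\bigl(\max\{a,a_{L-1}\},a_L\bigr),\qquad
b_{k-1}\in\bigl(\max\{\phi(b_k),a_{k-2}\},a_{k-1}\bigr)\quad(k=L,\dots,2).
$$

This is possible because $b_k<a_k$ implies $\phi(b_k)<a_{k-1}$. For $k\ge2$ we have $b_k>q+1$. The ratio $\gamma_k=b_k/b_{k-1}$ exceeds $1$ and satisfies $\gamma_k(b_k-q)<q+r$. Choose $\epsilon\in(0,1)$ small enough for all these pairs in Proposition 4, and let $\Theta$ consist of $1$, $1-\epsilon$ and the numbers $1-\gamma_k\epsilon$.

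For $X\sim\mu$, the variable $Z=\langle X\rangle^{a/b_L}$ has tail index $b_L$. Embed $X$ as $(Z^\theta)_{\theta\in\Theta}$, followed by $L-1$ groups of zero coordinates. This embedding is Lipschitz.

The score in Proposition 4 is bilinear in the coordinates of one group. An attention-only layer can therefore read that group and write $(\tilde u_\theta(Z))_{\theta\in\Theta}$ into the next. As a function of $Z^{\gamma_k}$, whose tail index is $b_{k-1}$, the new group again has the form required by Proposition 4.

After $L-1$ layers, some coordinate $U\ge1$ has tail index $b_1<q+1$. Give the last head $V=I$, and let its score be the product of the $U$-coordinates of the query and the key. At almost every query, its absolute numerator is at least

$$
\mathbb E[Ug(U)]\ge Rg(R)\,\mathbb P(U>R)=R^{q+1-b_1+o(1)}.
$$

Letting $R\to\infty$ shows that the head is undefined. ∎

## Appendix C. The exponential negative branch

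Throughout this appendix, $g$ satisfies (1).

### C.1 Fractional logarithms

**Proposition 5.** *For $\tau\ge0$, both $\ell_\tau$ and $1/\ell_\tau$ are Lipschitz. For all $k\ge1$ and $\delta>0$,*

$$
R^k\le\ell_{-\delta}(R)\quad\text{and}\quad\ell_\delta(R)\le R^{1/k}\qquad\text{for large }R. \tag{7}
$$

*Proof.* We have $\alpha'(R)=1/R$ on $[1,e]$ and $\alpha'(R)=\alpha'(\log R)/R$ beyond. By induction, $\alpha'$ is positive, continuous, nonincreasing and at most $1/R$. Wherever $\ell_\tau$ is not constant, its derivative is $\alpha'(R)/\alpha'(\ell_\tau(R))\le1$. Since $\ell_\tau\ge1$, its reciprocal is also Lipschitz. Finally,

$$
\alpha(R^k)-\alpha(R)=\alpha(\log\log R+\log k)-\alpha(\log\log R)\le\frac{\log k}{\log\log R}\to0,
$$

which gives (7). ∎

### C.2 Bounds for one layer

**Proposition 6.** *Let $0<\tau<1$ and $\int e^{\ell_\tau(|y|)}d\nu\le B$. Every layer is defined at every query. For each $\delta>0$,*

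$$
\int e^{\ell_{2\tau+\delta}(|\Gamma(x;\nu)|)}\,\nu(dx)\le B',
$$

*where $B'$ depends only on $g,\tau,\delta,B$ and the layer.*

*Proof.* By (7), $\ell_\tau(R)=\ell_{\tau-1}(\log R)\ge(\log R)^2$ for large $R$. Thus $\langle y\rangle^{q+1}\le Ce^{\ell_\tau(|y|)/2}$, and the attention integrals converge. By (1) and (2), for every $R\ge1$,

$$
\int|y|\,\nu_x(dy)\le R+\exp\bigl(C\langle x\rangle-\tfrac12\ell_\tau(R)\bigr).
$$

Take $R=\ell_{-\tau}(2C\langle x\rangle)$. This bounds $\Gamma$ on bounded sets. By (7), it also gives $|\Gamma(x;\nu)|\le\ell_{-\tau-\delta}(|x|)$ outside a fixed ball. There $\ell_{2\tau+\delta}(|\Gamma|)\le\ell_\tau(|x|)$, and integration proves the claim. ∎

The lower bound uses only negative scores.

**Proposition 7.** *Let $Z\ge1$ have finite mean, let $w>0$ be measurable, and put*

$$
U(x)=\frac{\mathbb E[Z\,g(-xw(Z))]}{\mathbb E[g(-xw(Z))]}.
$$

*Suppose that for each large $x$ there are $y_1,y_2>0$ such that $w(Z)\ge x^{-1/2}$ on $\{Z\le y_1\}$, $w(Z)\le1/x$ on $\{Z>y_2\}$, and $\mathbb P(Z>y_2)\ge e^{-x^{1/4}}$. Then, for large $x$,*

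$$
\tfrac12y_1\le U(x)\le C\,\mathbb E[Z\mid Z>y_2].
$$

*Proof.* The denominator is at least $g(-1)\mathbb P(Z>y_2)\ge g(-1)e^{-x^{1/4}}$. The event $\{Z\le y_1\}$ contributes at most $g(-\sqrt x)\le e^{-c\sqrt x}$ to it. This event eventually receives less than half the weight, which gives the lower bound.

For the upper bound, split the numerator at $y_2$ and use $g(-xw)\le g(0)$. This gives $U(x)\le y_2+\frac{g(0)}{g(-1)}\mathbb E[Z\mid Z>y_2]$. ∎

### C.3 Proof of Theorem 3

*Part 1.* For $X\sim\mu$ and large $t$, we have $\mathbb P(\ell_\tau(|X|)>t)\le e^{-t}$. By (7), every Lipschitz image $\mu_0$ of $\mu$ satisfies $\int e^{\ell_{\tau+\delta}(|y|)}d\mu_0<\infty$ for all $\delta>0$. Each application of Proposition 6 doubles the parameter, up to an arbitrarily small increment. Since $2^{L-1}\tau<1$, the parameter can be kept below $1$ at the input of each of the $L$ layers.

*Part 2.* Start from $Z=\langle X\rangle$, so that $\mathbb P(Z>R)\ge e^{-\ell_\tau(R)}$ for large $R$. Suppose that $Z$ has finite mean, and fix $0<\tau'<\tau$. By Proposition 5, the embedding or the preceding feed-forward map can produce the pair $(Z,w(Z))$ with $w=1/\ell_{\tau'}$. One head then computes $U(Z)\ge1$.

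Proposition 7 applies with $y_1=\ell_{-\tau'}(\sqrt x)$ and $y_2=\ell_{-\tau'}(x)$, because $\ell_\tau(y_2)=\ell_{\tau-\tau'}(x)\le x^{1/4}$. For any $0<\tau''<\tau'$, it follows from (7) that $U(x)\ge\ell_{-\tau''}(x)$ for large $x$. Therefore, for large $R$,

$$
\mathbb P(U(Z)>R)\ge\mathbb P\bigl(Z>\ell_{\tau''}(R)\bigr)\ge e^{-\ell_{\tau+\tau''}(R)}.
$$

One layer thus raises the parameter to a value arbitrarily close to $2\tau$.

Repeat this construction while the mean is finite. A parameter greater than $1$ gives a tail at least $e^{-\sqrt{\log R}}$, and hence an infinite mean. Since $2^{L-1}\tau>1$, a coordinate $U\ge1$ with infinite mean appears after at most $L-1$ layers. The final head of Appendix B.3 is then undefined. ∎

### C.4 A counterexample with GELU blocks

**Proposition 8.** *Suppose that a linear functional $X$ of the input satisfies $\mathbb P(|X|>R)\asymp R^{-a}$ for some $a>1$. Then some stack with an affine embedding and five residual blocks is undefined at the input law. Each block consists of one attention head and a GELU network with one hidden layer.*

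*Proof.* Each quantity below is written into a coordinate that was initially zero, and unused sublayers have zero weights. Recall that $\operatorname{GELU}(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. The first two feed-forward networks compute

$$
Z=2+\operatorname{GELU}(X)+\operatorname{GELU}(-X),\qquad w(Z)=-\operatorname{GELU}(-Z).
$$

Then $Z\ge2$ and $\mathbb P(Z>R)\asymp R^{-a}$, so $\mathbb E[Z\mid Z>R]\le CR$ for large $R$. The standard Gaussian tail bounds give $e^{-y^2}\le w(y)\le e^{-y^2/2}$ for $y\ge2$.

The third head computes $U(Z)$ as in Proposition 7. Taking $y_1=\sqrt{(\log x)/2}$ and $y_2=\sqrt{2\log x}$ gives $U(x)\asymp\sqrt{\log x}$. By continuity and positivity, this holds on all of $[2,\infty)$.

The third feed-forward network computes $\tilde w(Z)=w(2+\epsilon U(Z))$. There are constants $c_0,C_0$, independent of $\epsilon>0$, such that

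$$
e^{-8}y^{-C_0\epsilon^2}\le\tilde w(y)\le y^{-c_0\epsilon^2}\qquad(y\ge2).
$$

Apply Proposition 7 to $\tilde w$, with $y_1=x^{1/(3C_0\epsilon^2)}$ and $y_2=x^{1/(c_0\epsilon^2)}$. The fourth head then produces a coordinate that is at least $\frac12Z^{1/(3C_0\epsilon^2)}$ for large $Z$. Its mean is infinite when $3C_0a\epsilon^2<1$. A fifth head with zero score and this coordinate as its value is undefined. ∎

## Appendix D. Finite ensembles

### D.1 Proof of Theorem 4

*Part 1.* Almost surely, $\mu_0^N\to\mu_0$ weakly, and the moment used in Proposition 1, 3 or 6 is bounded in $N$ by the strong law. Fix such a realization. The constants in those propositions depend on the measure only through its moment bound. They therefore give moment bounds at the input of every layer, uniformly in $N$.

Under these bounds, $\langle y\rangle g(t\langle y\rangle)$ is uniformly integrable with respect to $(\mu_k^N)_N$, for each $t>0$ and $k<L$. If $\mu_k^N\to\mu_k$ and $x_N\to x$, the numerator and denominator of each head converge. Hence $\Gamma(x_N;\mu_k^N)\to\Gamma(x;\mu_k)$. Applying this to an almost surely convergent realization of the queries, given by Skorokhod's theorem, yields $\mu_{k+1}^N\to\mu_{k+1}$. Induction proves the claim.

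*Part 2.* Realize $\mu_L^N\to\mu_L$ by variables $Y_N\to Y$. Let $x_N\to x\in E$, and put $\sigma_N=Ax_N\cdot Y_N$. For each $M>0$, the function $(t-M)g(t)$ is continuous and bounded below. It is at least $tg(t)/2$ for $t\ge2M$. Fatou's lemma gives

$$
\mathbb E[(\sigma_N-M)g(\sigma_N)]\to\infty.
$$

The attention-weighted mean $m_N$ of the keys therefore satisfies $Ax_N\cdot m_N>M$ for large $N$. As $M$ is arbitrary, $|m_N|\to\infty$. Invertibility of $V$ gives $|x_N+Vm_N|\to\infty$. A second application of Fatou's lemma, over a convergent realization of the queries, proves the claim. ∎

### D.2 Stability of one softmax layer

**Proposition 9.** *Fix $1<p<2$, $B>0$ and a softmax layer. There are $c,t_0>0$ with the following property. If $\nu,\nu'\in\mathcal S_p(B)$, $t\ge t_0$ and $W_1(\nu,\nu')\le e^{-t}$, then the output laws are at $W_1$-distance at most $e^{-ct^{p-1}}$.*

*Proof.* Let $(Y,Y')$ be an optimal coupling, and let $\rho\ge1$. For one head, put $\psi(x,y)=e^{Ax\cdot y}(1,Vy)$. For $|x|,|x'|\le\rho$, the mean value theorem gives

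$$
|\psi(x,y)-\psi(x',y')|\le(|x-x'|+|y-y'|)\,e^{C\rho(1+|y|+|y'|)}.
$$

Young's inequality gives $\mathbb Ee^{\lambda|Y|}\le2e^{C\lambda^{p'}}$ for $\lambda>0$, and likewise for $Y'$. Apply Cauchy–Schwarz with one factor equal to $|Y-Y'|^{1/2}$. This yields

$$
|\mathbb E\psi(x,Y)-\mathbb E\psi(x',Y')|\le(|x-x'|+e^{-t/2})\,e^{C\rho^{p'}}.
$$

The denominators are at least $e^{-C\rho}$ by (2), and the numerators are at most $e^{C\rho^{p'}}$ in norm. The same bound, with a larger $C$, therefore holds for $|\Gamma(x;\nu)-\Gamma(x';\nu')|$.

Choose $\rho$ so that $C\rho^{p'}=t/4$. The event $\{|Y|,|Y'|\le\rho\}$ then contributes at most $2e^{-t/4}$ to $\mathbb E|\Gamma(Y;\nu)-\Gamma(Y';\nu')|$. Its complement has probability at most $4e^{-(\rho/B)^p}=4e^{-ct^{p-1}}$. Both outputs have bounded second moments by Proposition 1, so Cauchy–Schwarz bounds the remaining contribution by $Ce^{-ct^{p-1}/2}$. Since $p-1<1$, the claim follows after decreasing $c$. ∎

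### D.3 Proof of Theorem 5

*Upper bound.* By Fournier and Guillin (2015, Theorem 1), a law on $\mathbb R^d$ with a finite third moment satisfies $\mathbb EW_1(\mu_0^N,\mu)\le CN^{-c}$ for some $c>0$. Markov's inequality and the law of large numbers give constants $c,B$ such that, with probability tending to one,

$$
W_1(\mu_0^N,\mu)\le e^{-c\log N},\qquad \mu_0^N,\mu\in\mathcal S_p(B).
$$

Apply Propositions 1 and 9 at each layer, with exponents $p,f(p),\dots,f^{L-1}(p)$. The resulting power of $\log N$ is

$$
\prod_{k=0}^{L-1}\bigl(f^k(p)-1\bigr)=\frac{f^L(p)}p=\beta.
$$

*Comparison of the distances.* For laws $\nu,\nu'$ with finite means, the function $h(x)=\int|x-y|\,(\nu'-\nu)(dy)$ is $2$-Lipschitz. Hence $\mathcal E^2(\nu,\nu')=\int h\,d(\nu-\nu')\le2W_1(\nu,\nu')$.

*Lower bound.* By a union bound, all input samples have norm at most $C(\log N)^{1/p}$ with probability tending to one. Each attention output is a convex combination of values, and the other maps are Lipschitz. Thus $\mu_L^N$ is supported in a centered ball of radius $M=C(\log N)^{1/p}$, for a larger $C$.

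In one dimension, $\mathcal E^2$ is twice the squared $L^2$ distance between the distribution functions (Székely and Rizzo, 2013). Since $|z|$ is a constant multiple of the spherical average of $|u\cdot z|$,

$$
\mathcal E^2(\nu,\nu')=c_d\int_{\mathbb S^{d-1}}\int_{\mathbb R}\bigl(\nu(u\cdot y>t)-\nu'(u\cdot y>t)\bigr)^2\,dt\,du.
$$

For $t\in[M,M+1]$, the half-space $\{u\cdot y>t\}$ has no $\mu_L^N$-mass. It contains the open unit ball about $(M+2)u$. By Theorem 1, its $\mu_L$-mass is therefore at least $e^{-CM^{f^L(p)}}$, uniformly in $u$. Restricting the integral to these $t$ gives $\mathcal E^2(\mu_L^N,\mu_L)\ge e^{-C(\log N)^\beta}$. ∎
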